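# The Price of Nesting Confidence Sets in Distributionally Robust Convex Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— An ambiguity set can be specified by probability intervals for $N$ confidence sets, which are usually required to be nested. We determine how much accuracy nesting costs in finite-horizon control with affine dynamics, convex costs and a disturbance supported in a cube in $\mathbb R^l$. Conservatism is measured by how far the worst-case expectation of a convex 1-Lipschitz function can exceed the true one. For every nested ambiguity set containing the true distribution, it is within a factor $\sqrt{2\pi l}$ of the Wasserstein radius. If the distribution has a nonzero absolutely continuous part, the best nested family has conservatism of order $N^{-1/l}$. In contrast, for $l\ge3$ and every distribution, $N$ overlapping polytopes with exact probabilities achieve $O(N^{-2/l})$, which is optimal under the same condition. For $l=2$ our bounds differ by a factor $\log^2N$. Given $n$ independent samples and $l\ge5$, overlapping polytopes attain the minimax rate $n^{-2/l}$ up to a logarithmic factor, while the minimax rate of nested sets is no better than $n^{-1/l}$. The constants in these rates depend on $l$.**

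## I. Introduction

A simple way to describe an unknown disturbance distribution is to list some regions and bound the probability of each. Yang [1] studies stochastic control with such ambiguity sets, and derives a dual Bellman equation for convex value functions. The derivation uses the *nesting condition* of Wiesemann, Kuhn and Sim [2], under which two confidence sets are either disjoint or contained one in the other. Bertsimas *et al.* [3] recently allowed a weaker form of nesting. These works take the sets as given and ask how to solve the resulting problem. We ask the design question: *how tight a cost guarantee can $N$ confidence sets give, and is anything lost by nesting them?*

Two benchmark rates are known. For $l\ge3$, the Wasserstein balls of [4] need a radius of order $n^{-1/l}$ to cover a general distribution from $n$ samples [5]. Convex Lipschitz functions, however, have metric entropy of order $\epsilon^{-l/2}$ [6]. This gives the better rate $n^{-2/l}$, for $l\ge5$, to ambiguity sets that constrain the expectation of every such function; loss-based sets of this general kind are studied in [7]. Similarly, the Kolmogorov widths [8] and sampling numbers [9] of this class in $L^1$ of Lebesgue measure have order $N^{-2/l}$.

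These results do not say what finitely many probability constraints can do, because such constraints control only step functions. The closest results that we know on step functions give the order $N^{-2/(l+1)}$ for twice differentiable functions under Lebesgue measure. Davydov and Rabarison [10] obtain it with $l$ fixed overlaid partitions. Davydov, Kozynenko and Skorokhodov [11] obtain it with one convex partition adapted to the function.

This paper makes three contributions.

1. We show that a nested ambiguity set gains essentially nothing from convexity: its conservatism is equivalent to its Wasserstein radius. For distributions with a nonzero absolutely continuous part, the optimal rate is $N^{-1/l}$. The lower bound holds for each fixed nondegenerate linear-quadratic problem with at least two stages and a sufficiently large input set, where overlapping sets achieve $O(1/N)$.
2. For $l\ge3$ we construct $N$ overlapping polytopes with conservatism $O(N^{-2/l})$. This improves the exponent $2/(l+1)$ to the optimal one, and it needs no smoothness of the costs and no regularity of the distribution. Thus, for distributions as in item 1, nesting squares the number of sets needed for a given accuracy.
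3. For $l\ge5$ we prove the same separation for the number of samples, up to a logarithmic factor.

Our lower bounds concern the guaranteed cost. Our upper bounds also control the suboptimality of the robust policy. We make no claim about computation time.

Section II defines conservatism. Sections III and IV treat nested and overlapping sets, respectively, and Section V gives a data-driven application.

Throughout, $W:=[-1,1]^l$, $\mathcal P(W)$ is the set of Borel probability measures on $W$, and $\mathcal G$ is the set of convex 1-Lipschitz functions on $W$. The 1-Wasserstein distance is $\mathsf W_1$, and $\bar S$ is the closure of $S$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $l$. Polytopes are closed and may have empty interior.

## II. Problem Setup

### A. Confidence Sets and the Bellman Equation

Consider the system $x_{t+1}=f(x_t,u_t,w_t)$, $t=0,\dots,T-1$, with a fixed initial state $x_0$ and inputs $u_t\in\mathbb U$. The disturbances are independent with common distribution $\mu\in\mathcal P(W)$. The stage cost is $r(x,u)$ and the terminal cost is $q(x)$.

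**Assumption 1.** *The map $f$ is affine. The costs $r$ and $q$ are finite, convex and bounded below. The set $\mathbb U$ is nonempty, compact and convex.*

This assumption is in force throughout. Given Borel sets $\mathcal C^1,\dots,\mathcal C^N\subseteq W$ with $\mathcal C^N=W$, let

$$\mathbb D:=\{\nu\in\mathcal P(W)\mid \nu(\mathcal C^i)\in[\underline p^i,\overline p^i],\ i=1,\dots,N\}.\tag{1}$$

We call $\mathbb D$ *valid* if $\mu\in\mathbb D$, and *exact* if $\underline p^i=\overline p^i=\mu(\mathcal C^i)$ for all $i$. We call it *nested* if any two of its confidence sets are disjoint or comparable under inclusion. This is weaker than the nesting conditions in [1], [2], so our lower bounds apply to those as well.

The value functions satisfy $v^{\mathbb D}_T=q$ and

$$v_t^{\mathbb D}(x)=\min_{u\in\mathbb U}\Big[r(x,u)+\sup_{\nu\in\mathbb D}\int v^{\mathbb D}_{t+1}(f(x,u,w))\,d\nu(w)\Big].\tag{2}$$

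They are finite and convex, and the minimizers define an optimal Markov policy $\pi^{\mathbb D}$ [1, Theorem 1 and Proposition 3]. We write $v^\mu_t$ when $\mathbb D$ is replaced by $\{\mu\}$, and $J^\mu[\pi]$ for the expected cost of $\pi$ under $\mu$. The excess of the guaranteed cost over the true optimum is

$$\Delta(\mathbb D):=v_0^{\mathbb D}(x_0)-v_0^\mu(x_0).$$

### B. Conservatism of an Ambiguity Set

**Definition 1.** *The* conservatism *of $\mathbb D$ at $\mu$ is*

$$e(\mathbb D,\mu):=\sup_{\nu\in\mathbb D}\ \sup_{g\in\mathcal G}\int g\,d(\nu-\mu).$$

Let $X_t$ be the compact set of states reachable at stage $t$. Let $L_t<\infty$ be a Lipschitz constant on $W$ of $w\mapsto v^\mu_{t+1}(f(x,u,w))$, uniform over $(x,u)\in X_t\times\mathbb U$.

**Proposition 1.** *If $\mathbb D$ is valid, then*

$$0\le J^\mu[\pi^{\mathbb D}]-v_0^\mu(x_0)\le\Delta(\mathbb D)\le e(\mathbb D,\mu)\sum_{t=0}^{T-1}L_t .$$

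*Moreover, $e(\mathbb D,\mu)$ is the supremum of $\Delta(\mathbb D)$ over one-stage problems with $L_0\le1$.*

*Proof.* Choosing $\nu=\mu$ in (2) gives $J^\mu[\pi^{\mathbb D}]\le v_0^{\mathbb D}(x_0)$. Since $w\mapsto v^\mu_{t+1}(f(x,u,w))$ is convex, backward induction gives $v_t^{\mathbb D}\le v_t^\mu+e(\mathbb D,\mu)\sum_{s\ge t}L_s$ on $X_t$. For the last claim, take $f(x,u,w)=w$, $r=0$ and $q(x)=\min_{w\in W}[g(w)+|x-w|]$ with $g\in\mathcal G$. □

The lower bounds in terms of $N$ require $\mu$ to have a nonzero absolutely continuous part, which we express as follows.

**Assumption 2.** *There are $a>0$ and a Borel set $\Omega\subseteq W$ of positive volume such that $\mu\ge a\,\mathrm{vol}|_\Omega$.*

## III. Nested Confidence Sets

### A. Equivalence with the Wasserstein Radius

Call a coupling $\tau$ on $W\times W$ *one-way* if, for each confidence set $\mathcal C$, either $\tau(\mathcal C\times\mathcal C^c)=0$ or $\tau(\mathcal C^c\times\mathcal C)=0$. The next lemma combines the familiar bottom-up matching on a tree (see, e.g., [12]) with an exchange argument of the kind used for base polyhedra [13].

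**Lemma 1.** *(i) If the confidence sets are nested, any $\mu,\nu\in\mathcal P(W)$ have a one-way coupling.*

*(ii) If $\tau$ is a one-way coupling of $\mu,\nu\in\mathbb D$, then for every continuous $g$,*

$$\sup_{\nu'\in\mathbb D}\int g\,d(\nu'-\mu)\ge\int\big(g(w')-g(w)\big)_+\,d\tau(w,w').\tag{3}$$

*Proof.* (i) Process the sets so that each comes after its proper subsets. Start with $\tau=0$, and let $\mu',\nu'$ denote the parts of $\mu,\nu$ not yet matched. At the set $\mathcal C$, if $\mu'(\mathcal C)$ and $\nu'(\mathcal C)$ are both positive, add

$$\frac{\mu'|_{\mathcal C}\otimes\nu'|_{\mathcal C}}{\max\{\mu'(\mathcal C),\nu'(\mathcal C)\}}$$

to $\tau$ and subtract its marginals from $\mu'$ and $\nu'$.

Every set processed so far lies in $\mathcal C$ or is disjoint from it, so no mass has yet crossed between $\mathcal C$ and its complement. After this step, one of $\mu',\nu'$ vanishes on $\mathcal C$. Later steps therefore cross in only one direction. The last step, at $W$, matches all remaining mass.

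(ii) Let $G:=\{(w,w')\mid g(w')>g(w)\}$. Obtain a probability measure $\nu'$ from $\mu$ by subtracting the first marginal of $\tau|_G$ and adding the second. Then

$$\nu'(\mathcal C)-\mu(\mathcal C)=\tau\big(G\cap(\mathcal C^c\times\mathcal C)\big)-\tau\big(G\cap(\mathcal C\times\mathcal C^c)\big).$$

As $\tau$ is one-way, this number lies between $0$ and $\nu(\mathcal C)-\mu(\mathcal C)$. Hence $\nu'\in\mathbb D$, and $\int g\,d(\nu'-\mu)$ equals the right side of (3). □

**Theorem 1.** *Every valid nested ambiguity set satisfies*

$$\frac1{\sqrt{2\pi l}}\sup_{\nu\in\mathbb D}\mathsf W_1(\mu,\nu)\le e(\mathbb D,\mu)\le\sup_{\nu\in\mathbb D}\mathsf W_1(\mu,\nu).$$

*Proof.* The upper bound holds because the members of $\mathcal G$ are 1-Lipschitz. For the lower bound, let $\tau$ be a one-way coupling of $\mu$ and $\nu\in\mathbb D$. Applying (3) to $g(w)=\theta^\top w$ gives $\int(\theta^\top(w'-w))_+\,d\tau\le|\theta|\,e(\mathbb D,\mu)$. Averaging over a standard Gaussian vector $\theta$ yields

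$$(2\pi)^{-1/2}\int|w'-w|\,d\tau\le\sqrt l\;e(\mathbb D,\mu).\tag{4}$$

The integral is at least $\mathsf W_1(\mu,\nu)$. □

Only linear functions were used. Up to the stated factor, a nested ambiguity set is as conservative for linear costs as for all Lipschitz costs.

**Corollary 1.** *For every $\mu$ and $N$, some exact nested set with at most $N$ boxes has $e(\mathbb D,\mu)\lesssim N^{-1/l}$. Under Assumption 2, there is $c_\mu>0$ such that every valid nested set with $N$ confidence sets has $e(\mathbb D,\mu)\ge c_\mu N^{-1/l}$.*

*Proof.* Let $k:=\lfloor(N-1)^{1/l}\rfloor$. If $k<2$, use $W$ alone. Otherwise, cut $W$ along $\mu$-null hyperplanes into $k^l$ boxes of diameter $\lesssim1/k$. Shrink the boxes away from these hyperplanes so that they become disjoint and lose total mass at most $1/k$. Every $\nu$ that agrees with $\mu$ on these boxes has $\mathsf W_1(\mu,\nu)\lesssim1/k$.

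For the lower bound, group the points of $W$ by the smallest confidence set containing them. This gives at most $N$ atoms, and each confidence set is a union of atoms. Summing over the atoms $S$ of positive mass, define

$$\tau_0:=\sum_S\frac{\mu|_S\otimes\mu|_S}{\mu(S)},\qquad\rho:=\int|w-w'|\,d\tau_0.\tag{5}$$

This is a symmetric one-way coupling of $\mu$ with itself.

Choosing in each atom a point $w'$ that does no worse than the average gives a set $Z$ with $|Z|\le N$ and $\rho\ge\int\mathrm{dist}(w,Z)\,d\mu$. As in quantization theory [14], balls around $Z$ whose radius is a small multiple of $(\mathrm{vol}(\Omega)/N)^{1/l}$ cover at most half of $\Omega$. Hence

$$\rho\gtrsim a\,\mathrm{vol}(\Omega)^{1+1/l}N^{-1/l},\tag{6}$$

and (4) completes the proof. □

### B. Linear-Quadratic Problems

A designer who knows the control problem might hope to avoid this bound. With one stage this is possible. Fix an input $u_0$ that is optimal for $\mu$, and take as confidence sets the sublevel sets of $w\mapsto q(f(x_0,u_0,w))$ at $N$ equally spaced levels. The resulting exact nested set has $\Delta=O(1/N)$. With two stages, the same sets must serve a continuum of random states, and the dimension reappears.

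**Assumption 3.** *(i) $T\ge2$, $x_t\in\mathbb R^l$, and $f(x,u,w)=Ax+Bu+w$ with $A$ invertible.*

*(ii) $r(x,u)=x^\top Qx+u^\top Ru$ and $q(x)=x^\top Px$, with $Q\succeq0$ and $R,P\succ0$.*

*(iii) Let $\pi^*$ be the optimal affine policy for $\mu$ without input constraints. Then $\mathbb U$ contains every input that $\pi^*$ generates from $x_0$ with disturbances in $W$.*

**Theorem 2.** *Under Assumptions 2 and 3, there are $c,C>0$, depending on the problem and on $\mu$, such that for every $N$:*

*(i) every valid nested set with $N$ confidence sets has $\Delta(\mathbb D)\ge cN^{-1/l}$;*

*(ii) some exact set with at most $N$ polytopes has $\Delta(\mathbb D)\le C/N$.*

*Proof.* (i) Run $\pi^{\mathbb D}$ under $\mu$, and put

$$d:=u_{T-1}-\pi^*_{T-1}(x_{T-1}),\qquad y:=Ax_{T-1}+Bu_{T-1},\qquad y^*:=y-Bd.$$

By Assumption 3(iii), $v_0^\mu(x_0)$ is the unconstrained optimal cost. Completion of squares therefore gives $J^\mu[\pi^{\mathbb D}]\ge v_0^\mu(x_0)+\lambda\,\mathbb E|d|^2$, where $\lambda$ is the least eigenvalue of $R$.

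In (2), choose $\nu=\mu$ before the last stage. At the last stage apply (3) with the coupling $\tau_0$ of (5). By the symmetry of $\tau_0$,

$$\Delta(\mathbb D)\ge\mathbb E\big[\lambda|d|^2+F(y)\big],\qquad F(y):=\frac12\int\big|(w'-w)^\top P(2y+w+w')\big|\,d\tau_0 .$$

The function $F$ is nonnegative and $\|P\|\rho$-Lipschitz.

The formula for $\pi^*_{T-1}$ shows that $y^*=A_cx_{T-1}+\text{const}$, where $A_c:=(I+BR^{-1}B^\top P)^{-1}A$ is invertible. Thus $y^*$ is the sum of $A_cw_{T-2}$ and a term independent of $w_{T-2}$. Consequently $\mathbb EF(y^*)\ge c_1\rho$, where

$$c_1:=\frac12\inf_{|\theta|=1,\ b\in\mathbb R}\int|2\theta^\top PA_cz+b|\,d\mu(z).$$

This infimum is attained, and it is positive because $\mu$ is not carried by a hyperplane. For every $s\in(0,1]$,

$$\Delta(\mathbb D)\ge\mathbb E\big[\lambda|d|^2+sF(y)\big]\ge sc_1\rho-\frac{s^2\|P\|^2\|B\|^2\rho^2}{4\lambda}.$$

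Since $\rho\le2\sqrt l$, a small fixed $s$ makes the right side at least $sc_1\rho/2$. Now use (6).

(ii) The unconstrained value functions $V_t$ are quadratic. Hence $w\mapsto V_{t+1}(Ax+Bu+w)$ is a sum of univariate quadratics in the coordinates of $w$ and their pairwise sums. Its coefficients are bounded along the trajectories of $\pi^*$.

For each of these $l(l+1)/2$ linear forms $\ell$, take the sets $W\cap\{\ell\ge b\}$ for a number of equally spaced thresholds $b$ proportional to $N$. Their probabilities determine the expectation of each univariate term to within $O(1/N)$. Using $\pi^*$ in (2), backward induction gives $v^{\mathbb D}_t\le V_t+O(1/N)$ on the states that $\pi^*$ can reach. □

## IV. Overlapping Confidence Sets

We now treat general convex costs and an arbitrary $\mu$. The construction has two steps. First we build a sequence of partitions on which all members of $\mathcal G$ are nearly affine. Then we use probabilities alone to control the affine corrections from one partition to the next.

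### A. Multilevel Partitions

A *cell* is a nonempty subset of $W$ defined by finitely many affine inequalities, each weak or strict. Its closure is obtained by making all of them weak. Let

$$\omega(g,K):=\min_{\varphi\text{ affine}}\ \sup_K|g-\varphi|,\qquad N_k:=2^{kl/2}.$$

**Proposition 2.** *For every $\mu\in\mathcal P(W)$ there are partitions $\mathcal K_0=\{W\},\mathcal K_1,\mathcal K_2,\dots$ of $W$ into cells with the following properties:*

*(i) $|\mathcal K_k|\lesssim N_k$, and each cell is defined by $\lesssim1$ inequalities;*

*(ii) each cell of $\mathcal K_k$ meets $\lesssim1$ cells of each adjacent partition;*

*(iii) for every $g\in\mathcal G$,*

$$\sum_{K\in\mathcal K_k}\big(\mu(\bar K)+N_k^{-1}\big)\,\omega(g,K)\lesssim2^{-k}.$$

The cells will be Bregman–Voronoi cells [15] of a smoothed optimal transport potential. The smoothing and its local stability follow the idea of the entropic barrier [16]. The resulting ellipsoids form a multilevel cover in the spirit of [17].

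Let $Y$ be the open unit ball of $\mathbb R^l$. By the Brenier–McCann theorem [18], there is a convex function $\psi$ on $Y$ whose gradient pushes the uniform distribution on $Y$ forward to $\mu$. It is Lipschitz because $\nabla\psi\in W$ almost everywhere. For $\beta\ge1$, define

$$\Phi_\beta(x):=\log\int_Ye^{\beta(x^\top y-\psi(y))}\,dy+\frac\beta2|x|^2 .$$

Let $p_{\beta,x}$ be the log-concave probability density on $Y$ proportional to the integrand, with mean $m_\beta(x)$ and covariance $\Sigma_\beta(x)$. Then

$$\nabla\Phi_\beta(x)=\beta\big(m_\beta(x)+x\big),\qquad H_\beta(x):=\nabla^2\Phi_\beta(x)=\beta^2\Sigma_\beta(x)+\beta I.\tag{7}$$

Write $\|h\|_{\beta,x}:=(h^\top H_\beta(x)h)^{1/2}$ and $E_\beta(x,s):=\{x+h\mid\|h\|_{\beta,x}\le s\}$.

**Lemma 2.** *There are $\kappa\in(0,1]$ and $\Lambda\ge1$, depending only on $l$, such that for all $\beta\ge1$ and $x\in\mathbb R^l$:*

*(i) for $x'\in E_\beta(x,\kappa)$, the norms $\|\cdot\|_{\beta,x'}$ and $\|\cdot\|_{\beta,x}$ agree within a factor $\Lambda$;*

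*(ii) the norms $\|\cdot\|_{2\beta,x}$ and $\|\cdot\|_{\beta,x}$ agree within a factor $\Lambda$;*

*(iii) $\mu(E_\beta(x,\kappa))+\beta^{-l/2}\lesssim\beta^{-l}\det H_\beta(x)^{1/2}$.*

*Proof.* Every log-concave density $p$ with mean zero and identity covariance satisfies

$$c_0\mathbf 1_{\{|z|\le c_0\}}\le p(z)\le c_0^{-1}e^{-c_0|z|}\tag{8}$$

for some $c_0=c_0(l)\in(0,1]$. The lower bound and the estimate $\sup p\lesssim1$ are in [19, Theorem 5.14]. They imply the exponential bound as follows. If $p(z)\ge p(0)/e$, then $p\gtrsim1$ on the convex hull of $z$ and a fixed ball, which forces $|z|\lesssim1$. Log-concavity along rays then gives exponential decay.

Set $\kappa:=c_0/2$ and $\Sigma:=\Sigma_\beta(x)$. In the coordinates $z=\Sigma^{-1/2}(y-m_\beta(x))$, the density $p_{\beta,x}$ becomes a density $p$ satisfying (8). The density $p_{2\beta,x}$ becomes proportional to $p^2$. For $x'\in E_\beta(x,\kappa)$, the density $p_{\beta,x'}$ becomes proportional to $p(z)e^{\xi^\top z}$, where $\xi:=\beta\Sigma^{1/2}(x'-x)$ has $|\xi|\le\kappa$.

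Both $p^2$ and $pe^{\xi^\top z}$ satisfy (8) with another constant depending only on $l$. After normalization, their covariances are therefore comparable to $I$. Together with (7), this proves (i) and (ii). The same bounds show that every maximizer of $pe^{\xi^\top z}$ has $|z|\lesssim1$.

If $\nabla\psi(y)=x'\in E_\beta(x,\kappa)$, then $y$ maximizes $p_{\beta,x'}$ by the convexity of $\psi$. All such $y$ thus lie in one ellipsoid of volume $\lesssim\det\Sigma^{1/2}$, so $\mu(E_\beta(x,\kappa))\lesssim\det\Sigma^{1/2}$. Part (iii) follows from $H_\beta(x)\succeq\beta^2\Sigma$ and $H_\beta(x)\succeq\beta I$. □

*Proof of Proposition 2.* The bounds for $\mathcal K_0$ are immediate. Fix $k\ge1$ and $\beta:=2^k$, and drop the subscript $\beta$. By extension and mollification, it suffices to prove (iii) for smooth convex 1-Lipschitz functions $g$ on $\mathbb R^l$.

*Step 1: a volume bound.* The gradient of $\Phi+\beta g$ is injective, and by (7) it has norm $\lesssim\beta$ on $2W$. Its Jacobian determinant is $\det(H+\beta\nabla^2g)$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, a change of variables gives

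$$\int_{2W}\det H\,\big(1+\beta\operatorname{tr}(H^{-1}\nabla^2g)\big)\,dx\lesssim\beta^l.\tag{9}$$

In particular, $\int_{2W}\det H^{1/2}\,dx\lesssim\beta^{l/2}$ by the Cauchy–Schwarz inequality.

*Step 2: a packing.* Put $\epsilon:=\kappa/(6\Lambda^4)$. Choose a maximal set $Z\subset W$ for which the ellipsoids $E(z,\epsilon)$, $z\in Z$, are pairwise disjoint. We have $E(z,\kappa)\subseteq2W$ because $H\succeq I$. By Lemma 2(i), the integral of $\det H^{1/2}$ over each $E(z,\epsilon)$ is $\gtrsim1$. Step 1 therefore gives $|Z|\lesssim N_k$.

We will use the following fact, valid for every $x\in\mathbb R^l$ and $\beta'\in\{\beta/2,\beta,2\beta\}$:

$$E_{\beta'}(x,\kappa)\text{ meets }\lesssim1\text{ of the ellipsoids }E(z,\kappa),\ z\in Z.\tag{10}$$

Indeed, if it meets $E(z,\kappa)$, then Lemma 2 applied through a common point shows that $\|\cdot\|_{\beta',x}$ and $\|\cdot\|_z$ agree within a factor $\Lambda^3$. The corresponding disjoint ellipsoids $E(z,\epsilon)$ all lie in a fixed dilate of $E_{\beta'}(x,\kappa)$, and each fills a fixed fraction of it.

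*Step 3: the cells.* Let $D_z(x):=\Phi(x)-\Phi(z)-\nabla\Phi(z)^\top(x-z)$. Assign each $x\in W$ to the first $z\in Z$, in a fixed order, that minimizes $D_z(x)$. The differences $D_z-D_{z'}$ are affine, so this defines a partition $\mathcal K_k$ into cells $K_z$. Let $V_z\supseteq\bar K_z$ be the set of all $x\in W$ for which $z$ is a minimizer.

For $x\in E(z,\kappa)$, Taylor's formula and Lemma 2(i) give

$$\frac{\|x-z\|_z^2}{2\Lambda^2}\le D_z(x)\le\frac{\Lambda^2\|x-z\|_z^2}{2}.$$

By maximality of $Z$, for each $x\in W$ the ellipsoid $E(x,\epsilon)$ meets some $E(z,\epsilon)$. Then $\|x-z\|_z\le(1+\Lambda^2)\epsilon\le\kappa/(3\Lambda^2)$, so

$$\min_{z\in Z}D_z(x)\le\frac{\kappa^2}{18\Lambda^2}.$$

On the other hand, $D_z\ge\kappa^2/(8\Lambda^2)$ on the boundary of $E(z,\kappa/2)$, and hence outside this ellipsoid by convexity. It follows that $V_z\subseteq E(z,\kappa/2)$. Now (10) proves (ii).

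If $V_z\cap V_{z'}=\emptyset$, the inequality $D_z\le D_{z'}$ is strict throughout $V_z$. All such inequalities can be omitted from the descriptions of the convex sets $V_z$ and $K_z$. By (10), only $\lesssim1$ inequalities remain, which proves (i).

*Step 4: the approximation error.* A smooth convex function $\phi$ on $\bar Y$ satisfies

$$\omega(\phi,\tfrac12\bar Y)\lesssim\int_Y\operatorname{tr}\nabla^2\phi .$$

To see this, apply Poincaré's inequality twice and use $\|\nabla^2\phi\|\le\operatorname{tr}\nabla^2\phi$. This gives an affine $\varphi$ with $\|\phi-\varphi\|_{L^1(Y)}\lesssim\int_Y\operatorname{tr}\nabla^2\phi$. The supremum norm of the convex function $\phi-\varphi$ on $\frac12\bar Y$ is $\lesssim$ its $L^1(Y)$ norm [20, Section 6.3].

Applying this estimate to $\phi(s)=g(z+\kappa H(z)^{-1/2}s)$ gives

$$\omega(g,K_z)\lesssim\det H(z)^{1/2}\int_{E(z,\kappa)}\operatorname{tr}\big(H(z)^{-1}\nabla^2g(x)\big)\,dx .$$

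Multiply by the bound in Lemma 2(iii), and use Lemma 2(i) to replace $H(z)$ by $H(x)$:

$$\big(\mu(\bar K_z)+N_k^{-1}\big)\,\omega(g,K_z)\lesssim\beta^{-l}\int_{E(z,\kappa)}\det H\,\operatorname{tr}(H^{-1}\nabla^2g)\,dx .$$

By (10), these ellipsoids have bounded overlap. Summing over $z$ and using (9) gives the bound $\lesssim\beta^{-1}$, which is (iii). □

### B. From Partitions to Confidence Sets

Using the cells of a single $\mathcal K_k$ as confidence sets would give a nested family, to which Corollary 1 applies. We instead slice the cells of all levels. Slicing is the device used in [10], [11]. The number of slices will depend on the level, much as in sparse grids [21].

For $N\ge2$, define

$$\alpha_l(N):=\begin{cases}N^{-1}\log^2N,&l=2,\\N^{-2/l},&l\ge3,\end{cases}\qquad\chi_l(N):=\begin{cases}1,&l\le3,\\\log N,&l=4,\\N^{1/2-2/l},&l\ge5.\end{cases}$$

**Theorem 3.** *Let $l\ge2$, $N\ge2$ and $\mu\in\mathcal P(W)$. There is a family of at most $N$ polytopes in $W$, which includes $W$ and whose members are each defined by $\lesssim1$ inequalities, with the following property. Let $\delta\ge0$ and $0\le\gamma\le1/N$, and suppose that $\nu\in\mathcal P(W)$ satisfies*

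$$|\nu(\mathcal C)-\mu(\mathcal C)|\le\delta\mu(\mathcal C)+\sqrt{\gamma\mu(\mathcal C)}+\gamma\tag{11}$$

*for every member $\mathcal C$. Then*

$$\sup_{g\in\mathcal G}\Big|\int g\,d(\nu-\mu)\Big|\lesssim\alpha_l(N)+\delta+\sqrt\gamma\,\chi_l(N).$$

*Proof.* We choose integers $m\ge0$ and $M_0,\dots,M_m\ge1$ in Step 4, in such a way that $N_m\le N$.

*Step 1: the family.* Let $\mathcal S_0:=\{W\}$. For $1\le k\le m$, let $\mathcal S_k$ be the partition into the nonempty sets $K\cap K'$ with $K\in\mathcal K_k$ and $K'\in\mathcal K_{k-1}$. By Proposition 2, $|\mathcal S_k|\lesssim N_k$.

For $S\in\mathcal S_k$ of dimension $d$, choose a $d$-simplex of largest volume in $\bar S$. Denote its vertices by $s_0,\dots,s_d$ and its barycentric coordinates, extended affinely to $\mathbb R^l$, by $\lambda_0,\dots,\lambda_d$. Replacing $s_i$ by a point $w\in\bar S$ multiplies the volume by $|\lambda_i(w)|$, so $|\lambda_i|\le1$ on $\bar S$. Define the caps

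$$S_{ij}:=S\cap\{\lambda_i\ge-1+2j/M_k\},\qquad0\le i\le d,\quad1\le j\le M_k .$$

Each of $S$ and its caps is defined by $\lesssim1$ inequalities. Expand the indicator of each strict inequality as $\mathbf 1_{\{\varphi<0\}}=\mathbf 1_{\{\varphi\le0\}}-\mathbf 1_{\{\varphi=0\}}$. This writes $\mathbf 1_S$ and $\mathbf 1_{S_{ij}}$ as signed sums of $\lesssim1$ indicators of polytopes contained in $\bar S$. Our family consists of all the nonempty polytopes that arise. Its size is $\lesssim\sum_{k\le m}N_kM_k$.

*Step 2: affine functions on one cell.* Put $\sigma:=\nu-\mu$. For $S\in\mathcal S_k$, let

$$b_S:=\mu(\bar S)+N_k^{-1},\qquad t_k:=\delta+\sqrt{\gamma N_k}.$$

Since $\gamma N_k\le1$, we have $\sqrt{\gamma\mu(\bar S)}+\gamma\lesssim\sqrt{\gamma N_k}\,b_S$. Thus (11) gives

$$|\sigma(S)|+|\sigma(S_{ij})|\lesssim t_kb_S,\qquad|\sigma|(S)\le\mu(S)+\nu(S)\lesssim(1+t_k)b_S.\tag{12}$$

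On $S$, the function $\lambda_i$ differs by at most $2/M_k$ from

$$-\mathbf 1_S+\frac2{M_k}\sum_{j=1}^{M_k}\mathbf 1_{S_{ij}}.$$

Every affine function $\varphi$ equals $\sum_i\varphi(s_i)\lambda_i$ on $S$. Hence (12) implies

$$\Big|\int_S\varphi\,d\sigma\Big|\lesssim\big(t_k+M_k^{-1}\big)\,b_S\sup_S|\varphi|.\tag{13}$$

*Step 3: telescoping.* Let $g\in\mathcal G$, normalized so that $g(0)=0$. Let $g_k$ agree on each $K\in\mathcal K_k$ with a best affine approximation of $g$ on $K$, and set $g_{-1}:=0$. For $S=K\cap K'\in\mathcal S_k$ with $k\ge1$, put $A_S:=\omega(g,K)+\omega(g,K')$. At level $0$, put $A_W:=2\sqrt l$.

On each $S\in\mathcal S_k$, the function $g_k-g_{k-1}$ is affine, and both $|g_k-g_{k-1}|$ and $|g-g_k|$ are at most $A_S$. Parts (ii) and (iii) of Proposition 2 give

$$\sum_{S\in\mathcal S_k}A_Sb_S\lesssim2^{-k}.$$

Now write $g=(g-g_m)+\sum_{k=0}^m(g_k-g_{k-1})$. Apply (12) to the first term and (13) to the others:

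$$\Big|\int g\,d\sigma\Big|\lesssim2^{-m}+\sum_{k=0}^m\frac{2^{-k}}{M_k}+\delta+\sqrt\gamma\sum_{k=0}^m2^{k(l/4-1)}.\tag{14}$$

Because $N_m\le N$, the last sum is $\lesssim\chi_l(N)$.

*Step 4: the parameters.* For $l\ge3$, take $M_k:=\lceil2^{5(m-k)/4}\rceil$. Since $1<5/4<l/2$, both of the following sums are geometric:

$$\sum_{k\le m}\frac{2^{-k}}{M_k}\lesssim2^{-m},\qquad\sum_{k\le m}N_kM_k\lesssim N_m .$$

For $l=2$, take $M_k:=2^{m-k}$. The two sums then equal $(m+1)2^{-m}$ and $(m+1)2^m$, respectively.

In either case, take the largest $m$ for which the bound on the size of the family is at most $N$. Then $N_m\le N$, and the first two terms of (14) are $\lesssim\alpha_l(N)$. If no such $m$ exists, then $N\lesssim1$ and the family $\{W\}$ suffices. □

With $\delta=\gamma=0$, Theorem 3 gives an exact ambiguity set with $e(\mathbb D,\mu)\lesssim\alpha_l(N)$. Widening each interval to $(1\pm\delta)\mu(\mathcal C)$, as in the numerical example of [1], adds only $O(\delta)$. The polytopes depend on $\mu$ but not on the control problem.

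### C. Optimality

The matching lower bound uses standard bump functions. Consider a grid of cubes $I$ with side $h\le2$ and origin $o$, and let

$$b(w):=h^2\prod_{i=1}^l\sin^2\frac{\pi(w_i-o_i)}h,\qquad b_s:=\sum_Is_I\,b\,\mathbf 1_I\quad(|s_I|\le1).$$

Both $b$ and $\nabla b$ vanish on the grid hyperplanes. Thus $\nabla b_s$ is bounded and Lipschitz, with constants $\lesssim1$. For suitable $c,c'>0$ depending only on $l$, both $c|w|^2$ and $c|w|^2+c'b_s$ belong to $\mathcal G$. Every finite signed measure $\sigma$ on $W$ therefore satisfies

$$\Big|\int b_s\,d\sigma\Big|\lesssim\sup_{g\in\mathcal G}\Big|\int g\,d\sigma\Big|.\tag{15}$$

**Proposition 3.** *Under Assumption 2, there is $c_\mu>0$ such that every valid set (1) with $N$ Borel confidence sets has $e(\mathbb D,\mu)\ge c_\mu N^{-2/l}$.*

*Proof.* Let $h^l:=2^{-l-1}\mathrm{vol}(\Omega)/N$. By averaging over $o$, we can arrange that $\int_\Omega b\,dw\ge2^{-l}h^2\mathrm{vol}(\Omega)$. For the cubes $I$ that meet $W$, consider the signed measures

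$$\sigma=a\sum_I\zeta_I\,\mathrm{vol}|_{\Omega\cap I},\qquad|\zeta_I|\le1 .$$

The $N$ equations $\sigma(\mathcal C^i)=0$ define a nonempty polytope of coefficient vectors $\zeta$. Take a vertex. All but at most $N$ of its coordinates equal $\pm1$.

Both $\mu+\sigma$ and $\mu-\sigma$ belong to $\mathbb D$, so the right side of (15) is at most $e(\mathbb D,\mu)$. With $s_I:=\operatorname{sign}\zeta_I$,

$$\int b_s\,d\sigma\ge a\big(2^{-l}h^2\mathrm{vol}(\Omega)-Nh^{l+2}\big)=2^{-l-1}a\,\mathrm{vol}(\Omega)\,h^2 .$$

This proves the claim. □

The same proof works when the indicators of the confidence sets are replaced by arbitrary bounded measurable functions. For $l\ge3$ and under Assumption 2, probabilities of polytopes are thus as informative, up to constants, as the same number of generalized moments. Combining the results above gives the answer to our question.

**Corollary 2.** *Let $l\ge3$ and suppose that Assumption 2 holds. As $\varepsilon\to0$, the least number of confidence sets in a valid ambiguity set with $e(\mathbb D,\mu)\le\varepsilon$ is $\Theta(\varepsilon^{-l})$ with nesting and $\Theta(\varepsilon^{-l/2})$ without it. The constants depend on $l$ and $\mu$.*

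## V. Application to Data-Driven Inventory Control

Suppose now that $\mu$ is known only through $n$ independent samples, with empirical distribution $\hat\mu$. Given $\eta\in(0,1)$, let

$$\gamma:=\frac{C_l\log(2n/\eta)}n,\qquad N:=\lfloor1/\gamma\rfloor,$$

where $C_l$ is a sufficiently large constant depending only on $l$. Assume that $\gamma\le1/2$. Apply Theorem 3 to $\hat\mu$, and give each resulting polytope the interval

$$\hat\mu(\mathcal C)\pm\big(\sqrt{\gamma\hat\mu(\mathcal C)}+\gamma\big).$$

Call the resulting ambiguity set $\mathbb D_n$.

**Theorem 4.** *(i) Let $l\ge2$ and $\mu\in\mathcal P(W)$. With probability at least $1-\eta$, the set $\mathbb D_n$ is valid and*

$$e(\mathbb D_n,\mu)\lesssim\begin{cases}\sqrt\gamma,&l=2,3,\\\sqrt\gamma\log(1/\gamma),&l=4,\\\gamma^{2/l},&l\ge5.\end{cases}$$

*(ii) There is $c=c(l)>0$ with the following property. For every rule that maps $n$ samples to a subset $\mathbb D$ of $\mathcal P(W)$, some $\mu$ satisfies*

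$$\mathbb P\big(\mu\in\mathbb D\text{ and }e(\mathbb D,\mu)<cn^{-2/l}\big)\le e^{-4n}.$$

*If the rule always returns a nested set of the form (1), with any finite number of confidence sets, the same holds with $cn^{-1/l}$ in place of $cn^{-2/l}$.*

*Proof.* (i) We use the relative deviation inequalities of Vapnik and Chervonenkis [22, Theorem 5.1]. For a class of sets with growth function $\Pi$, let $\gamma':=4(\log\Pi(2n)+\log(8/\eta))/n$. With probability at least $1-\eta$, every set in the class satisfies

$$\mu(\mathcal C)-\hat\mu(\mathcal C)\le\sqrt{\gamma'\mu(\mathcal C)},\qquad\hat\mu(\mathcal C)-\mu(\mathcal C)\le\sqrt{\gamma'\hat\mu(\mathcal C)}.$$

Take the class of all polytopes defined by the number of inequalities allowed in Theorem 3. It has $\log\Pi(2n)\lesssim\log(2n)$, so $\gamma'\le\gamma$ for large $C_l$.

Solving the first inequality for $\mu(\mathcal C)$ gives $\mu(\mathcal C)\le\hat\mu(\mathcal C)+\sqrt{\gamma\hat\mu(\mathcal C)}+\gamma$. Hence $\mu\in\mathbb D_n$ on this event, although the polytopes were chosen from the data. Theorem 3 with $\delta=0$ compares both $\mu$ and any $\nu\in\mathbb D_n$ with $\hat\mu$. The triangle inequality yields $e(\mathbb D_n,\mu)\lesssim\alpha_l(N)+\sqrt\gamma\,\chi_l(N)$, which is the stated bound.

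(ii) Divide $W$ into cubes of side $h:=2/\lceil(32n)^{1/l}\rceil$, and arrange $32n$ of their centers in $16n$ pairs. A string $s\in\{0,1\}^{16n}$ selects one center from each pair. Let $\mu_s$ be uniform on the selected centers.

Suppose that $s$ and $s'$ differ in at least $2n$ places. Then $\mu_s$ puts mass at least $1/8$ on centers outside the support of $\mu_{s'}$. Hence $\mathsf W_1(\mu_s,\mu_{s'})\ge h/8$. Placing bumps on those centers and using (15) also gives

$$\sup_{g\in\mathcal G}\Big|\int g\,d(\mu_s-\mu_{s'})\Big|\gtrsim h^2 .$$

Call $s$ *good* for $\mathbb D$ if $\mu_s\in\mathbb D$ and $e(\mathbb D,\mu_s)$ is below the threshold in the statement. For small $c$, two strings that are good for the same $\mathbb D$ differ in fewer than $2n$ places. For a general $\mathbb D$ this follows from the last display. For a nested $\mathbb D$ it follows from Theorem 1 and the bound on $\mathsf W_1$.

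Draw $s$ uniformly and then sample from $\mu_s$. Given the samples, $\mathbb D$ is fixed, and at least $15n$ bits of $s$ remain independent and uniform. If a good string exists, fix one. For $s$ to be good, it must differ from this string in fewer than $2n$ of those bits. By Hoeffding's inequality, this has probability at most $\exp(-2(5.5n)^2/(15n))\le e^{-4n}$. Averaging shows that some fixed $s$ satisfies the same bound. □

As an example, extend the inventory model of [1] to $l\ge5$ items that share an ordering budget:

$$x_{t+1}=x_t+u_t-(\mathbf 1+w_t),\qquad\mathbb U=\{u\ge0\mid\mathbf 1^\top u\le\bar u\}.$$

The demands for different items may be arbitrarily dependent. With overage and underage costs $c_o,c_u\ge0$, let

$$r(x,u)=q(x)=\sum_{i=1}^l\big[c_o(x^i)_++c_u(-x^i)_+\big].$$

Backward induction gives $L_t\le(T-t)\sqrt l\max\{c_o,c_u\}$. By Proposition 1 and Theorem 4, with probability at least $1-\eta$,

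$$0\le J^\mu[\pi^{\mathbb D_n}]-v_0^\mu(x_0)\le\Delta(\mathbb D_n)\lesssim\max\{c_o,c_u\}\,T^2\Big(\frac{\log(2n/\eta)}n\Big)^{2/l}.$$

The same ambiguity set serves every choice of costs, budget and horizon. By Theorem 4(ii), no nested construction offers this rate uniformly over convex problems and distributions.

## VI. Conclusion and Future Work

Nesting lets the dual Bellman equation exploit convexity, but it prevents the ambiguity set from doing so. For $l\ge3$ and distributions with a nonzero absolutely continuous part, it changes the optimal conservatism of $N$ confidence sets from $N^{-2/l}$ to $N^{-1/l}$.

Several questions remain open. For $l=2$, our bounds for overlapping sets are of orders $N^{-1}$ and $N^{-1}\log^2N$. We do not know whether the logarithmic factor in Theorem 4(i) is necessary for $l\ge5$, and we have not optimized the dependence of the constants on $l$. Finally, the dual equation of [1] does not apply to the family in Theorem 3, so it would be useful to have a solution method that exploits its multilevel structure.
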